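# The Memory Cost of Interaction Estimation without Heredity in Ultrahigh Dimensional Quadratic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that estimate interactions without the heredity assumption typically store either a $p\times p$ matrix or the entire $n\times p$ design. In this article we determine what is lost by storing less. For quadratic regression with $s$ interactions, dense main effects and normal covariates of unknown covariance, the minimax squared error of one-pass estimators with $M$ bits of memory is, up to logarithmic factors, the smaller of one and
$$
\frac sn\max\Big[1,\ \min\Big\{\frac{p^2}{M},\ \Big(\frac{np}{M}\Big)^{2/3},\ \sqrt{n\max(1,p/M)}\Big\}\Big],
$$
provided the memory can hold the answer. The unconstrained rate therefore requires about $\min(np,p^2)$ bits. We also find the tradeoff between memory and sample size for locating a pure interaction of any fixed order, with normal or binary covariates. This includes sparse parity with noise at every noise level. The lower bounds use no hardness conjecture and allow unlimited running time. They rest on a maximal inequality for the likelihood ratio of the memory state.

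**Keywords:** High dimension; interaction estimation; memory constraint; minimax rate; quadratic regression.

## 1. INTRODUCTION

A regression on $p$ covariates has about $p^2/2$ candidate pairwise interactions. Under sparsity this costs little statistically, because the sample size need only grow with the logarithm of the number of candidates. The difficulty lies in handling the candidates. Much of the methodology for interactions is designed to save memory, and the heredity assumption is often adopted for that purpose. It is natural to ask whether the storage used by heredity-free methods is a defect of those methods or a feature of the problem.

### 1.1 Interaction Estimation, Screening and Storage

Hierarchical penalties (Bien, Taylor and Tibshirani, 2013) and forward screening (Hao and Zhang, 2014) tie interactions to main effects. Wang, Jiang and Zhu (2019) removed this tie with their penalized interaction estimation (PIE), and Tang, Fang and Dong (2020) gave a closely related method. PIE works with a few $p\times p$ moment matrices and tolerates dense main effects. Its authors stress that it needs $O(p^2)$ storage, against $O(np^2)$ for the expanded design of the all-pairs LASSO. Fast searches such as that of Thanei, Meinshausen and Shah (2018) keep the $n\times p$ design instead. Screening with the squared response (Andoni et al., 2014; Fan et al., 2016) needs only $O(p)$ running sums, but it requires stronger signals.

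Lower bounds under memory constraints were given for a biased coordinate by Shamir (2014), and for sparse linear regression by Steinhardt and Duchi (2015). The closest work to ours is Dagan and Shamir (2018). They showed, even for several passes, that finding one pair with correlation $\theta$ requires the product of memory and the number of observations read to be about $p^2/\theta^2$. Their result assumes that $\theta$ is polynomially small in $p$. Such a bound cannot hold when $\theta^{-2}\ll p$, since storing the data then beats it. This is exactly the ultrahigh dimensional regime.

For parities, Kol, Raz and Tal (2017) and Garg, Raz and Tal (2018) obtained bounds aimed at growing order, with unspecified constants in the exponent of the sample size. Garg et al. (2021) showed that noisy labels with correlation $\theta$ multiply such memory bounds by $1/\theta$, whereas storing enough examples costs a factor $1/\theta^2$. Recent work treats planted structures and sparse principal components (Garg et al., 2026) and non-Gaussian component analysis (arXiv:2612.42591). To our knowledge, the full tradeoff has not been determined for any interaction order $d\ge2$.

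### 1.2 Heredity and Memory in Quadratic Regression

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\ldots,X_p)^{\rm T}$ and
$$
Y=\alpha+\mathbf x^{\rm T}\beta+\mathbf x^{\rm T}\Omega\mathbf x+\varepsilon. \tag{1.1}
$$

A *one-pass procedure with $M$ bits* starts from a fixed state $S_0$ and updates
$$
S_i=\phi_i(S_{i-1},\mathbf x_i,Y_i)\in\{0,1\}^M,\qquad i=1,\ldots,n.
$$
The measurable maps $\phi_i$ are arbitrary. An estimator is a function of $S_n$. A screening procedure may, after each step, write candidates determined by $(i,S_i)$ to an output list $\widehat{\mathcal S}$, which it cannot read. All these rules may depend on a random seed independent of the data. Neither the list nor the seed counts as memory.

Heredity makes small memory sufficient. Suppose that $Y=\theta X_j+\theta X_jX_k+\varepsilon$ with independent standard normal covariates. Averaging $YX_m$ for all $m$ identifies $j$. Averaging $YX_jX_m$ over further observations then identifies $k$. Up to logarithms, this takes $p$ bits and the optimal number $\theta^{-2}$ of observations. We study what happens when the term $\theta X_j$ is absent.

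### 1.3 Our Contributions

1. We determine the minimax risk in model (1.1) as a function of memory, up to logarithmic factors. When $n\le p$, attaining the unconstrained rate requires essentially as many bits as the raw data. Below that level the risk passes through three further regimes.

2. We determine the sample size needed to locate a pure interaction of any fixed order. The lower bound applies even to procedures that may retain one tenth of all candidates. The storage requirement at the optimal sample size also survives polylogarithmically many passes.

3. We give a method for proving such bounds. It reduces the power of a one-pass procedure to a maximal function of reverse martingales, and controls that function by counting how many interactions an $M$-bit message can be informative about.

Section 2 presents the procedures and the main results. Section 3 discusses their scope. The proofs are in the Appendix.

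## 2. THE ESTIMATION PROCEDURE AND ITS LIMITS

Throughout, $d\ge2$ is fixed, $\mathcal A$ is the family of $d$-subsets of $\{1,\ldots,p\}$, and $X_A=\prod_{j\in A}X_j$. We write $\operatorname{ave}_A$ for the average over $\mathcal A$, and put $\ell=\log_2(2np)$. Constants $C$ depend only on $d$ and on the constant $K$ of Section 2.2, and may change from line to line. We assume that $M\ge1$ and that $p$ exceeds such a constant.

### 2.1 The Rationale

Suppose that $E(Y\mid\mathbf x)=\theta X_A$ for one unknown $A\in\mathcal A$. There are three elementary ways to search for $A$. We ignore logarithms in describing them.

- *The tally scan* keeps running sums of $YX_B$ for $M$ candidates $B$. After $\theta^{-2}$ observations it moves to the next $M$ candidates.
- *The column scan* stores $\theta^{-2}$ observations of $M\theta^2$ covariates. It tests all $(M\theta^2)^d$ products of these covariates, erases them and moves on.
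- *The square scan* applies to normal covariates, for which $E\{Y^2(X_j^2-1)\}=2\theta^2 1(j\in A)$. It tallies these $p$ moments, $M$ at a time, using $\theta^{-4}$ observations per batch.

The best scan thus needs
$$
n_{\rm B}(\theta)=\frac1{\theta^2}\max\Big\{1,\frac{p^d}{M+(M\theta^2)^d}\Big\},\qquad
n_{\rm G}(\theta)=\min\Big\{n_{\rm B}(\theta),\ \frac{\max(1,p/M)}{\theta^4}\Big\} \tag{2.1}
$$
observations for binary and normal covariates, respectively. One might hope to improve on this by sketching, by low rank approximation, or by accumulating weak evidence across batches. The following result rules out every such improvement.

**Proposition 1.** *Under $P_0$, let $Y,X_1,\ldots,X_p$ be independent, with each $X_j$ symmetric and $0<|X_j|\le1$. For $A\in\mathcal A$ let*
$$
dP_A/dP_0=1+w(Y)X_A+r_A,
$$
*where $r_A$ depends only on $Y$ and $(X_j)_{j\in A}$. Suppose that $|w|\le a$ with $0<a\le1$, that $|r_A|\le b$, and that $E_0(r_A\mid Y)=0$. Then every one-pass screening procedure with $M$ bits satisfies*
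$$
\operatorname{ave}_A{\rm pr}_A(A\in\widehat{\mathcal S})\le\frac{2E_0|\widehat{\mathcal S}|}{|\mathcal A|}
+\ell^C\Big[na^2\min\Big\{1,\frac{M+(Ma^2)^d}{p^d}\Big\}+nb^2\min\Big(1,\frac Mp\Big)\Big]+\frac Cp .
$$

The terms $M$, $(Ma^2)^d$ and $nb^2\min(1,M/p)$ correspond to the three scans.

### 2.2 Interaction Estimation

We return to model (1.1), so that $d=2$. Fix $K\ge2$ and consider the following conditions.

- (A1) $\mathbf x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[K^{-1},K]$.
- (A2) $\varepsilon\sim\mathcal N(0,1)$ is independent of $\mathbf x$, and $E(Y^2)\le K$.
- (A3) $\Omega$ is symmetric and has at most $2s$ nonzero entries.

Neither $\beta$ nor $\Sigma^{-1}$ needs to be sparse.

For a symmetric matrix $B$, put $R=Y-\mathbf x^{\rm T}B\mathbf x$. Let $\widetilde R=R-R'$, where $R'$ is the residual of an independent observation. Reading the observations in pairs produces a stream of copies of $(\mathbf x,\widetilde R)$. The Stein identity behind PIE gives
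$$
G:=E(\widetilde R\,\mathbf x\mathbf x^{\rm T})=2\Sigma(\Omega-B)\Sigma. \tag{2.2}
$$
This is the negative gradient of the population PIE loss. We run iterative soft thresholding and use the scans to find the large entries of $G$. Define
$$
\psi=\frac1n\max\Big[1,\ \min\Big\{\frac{p^2}{M},\ \Big(\frac{np}M\Big)^{2/3},\ \sqrt{n\max(1,p/M)}\Big\}\Big]. \tag{2.3}
$$

**Algorithm 1.** Put $\gamma=1/(2K^4)$, $\theta_t=(1-\gamma)^t(8Ks)^{-1/2}$ and $B_0=0$. Let $C_1$ be a sufficiently large constant. For $t=0,1,\ldots$, as long as $\theta_t^2\ge\ell^{C_1}\psi$, carry out two steps.

1. On fresh observations, use the cheapest scan to find a symmetric $\widehat G_t$ with $O(s)$ nonzero entries that is within $\theta_t$, entrywise, of (2.2) at $B=B_t$.
2. Set $B_{t+1}={\rm soft}\{B_t+\widehat G_t/(2K^2),\ \theta_t/(2K^2)\}$.

Here ${\rm soft}(u,\lambda)={\rm sign}(u)(|u|-\lambda)_+$ acts entrywise. The output is the last iterate, projected onto $\{\|B\|_F\le K^{3/2}\}$. Appendix D gives the details of step 1.

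### 2.3 Theoretical Properties

We first consider one pure interaction of order $d$, with known $0<\theta\le1$ and unknown $A$. The noise $\varepsilon$ is standard normal and independent of $\mathbf x$.

- Model (G): $\mathbf x\sim\mathcal N(0,I_p)$ and $Y=\theta X_A+\varepsilon$.
- Model (B): $\mathbf x$ is uniform on $\{-1,1\}^p$. Either $Y=\theta X_A+\varepsilon$, or $Y\in\{-1,1\}$ with $E(Y\mid\mathbf x)=\theta X_A$.

Let $n_*$ denote $n_{\rm G}(\theta)$ or $n_{\rm B}(\theta)$ accordingly.

**Theorem 1.**

*(i) In model (G), assume that $\theta\le(4\ell)^{-d-1}$. In either model, if $n\le\ell^{-C}n_*$, then every one-pass procedure with $M$ bits and $|\widehat{\mathcal S}|\le|\mathcal A|/10$ has $\operatorname{ave}_A{\rm pr}_A(A\in\widehat{\mathcal S})\le1/3$.*

*(ii) In either model, if $M\ge\ell^C$ and $n\ge\ell^Cn_*$, then some one-pass procedure with $M$ bits has ${\rm pr}_A(\widehat{\mathcal S}=\{A\})\ge1-p^{-1}$ for every $A$.*

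Next, let $\mathcal R$ be the minimax value of $E\|\widehat\Omega-\Omega\|_F^2$. The infimum is over one-pass estimators with $M$ bits, and the supremum is over models satisfying (A1)–(A3).

**Theorem 2.** *If $1\le s\le\binom p2/10$ and $M\ge s\ell^C$, then*
$$
\ell^{-C}\min(1,s\psi)\le\mathcal R\le\ell^C\min(1,s\psi).
$$
*Algorithm 1 attains the upper bound. The lower bound holds for all $M$, even if it is known that $\Sigma=I_p$ and $\beta=0$.*

For $n\le p$, the squared error per interaction is as follows.

| Memory | $\psi$ | Attained by |
|---|---|---|
| $M\ge np$ | $n^{-1}$ | storing the data |
| $n^{1/4}p\le M\le np$ | $\{p^2/(nM^2)\}^{1/3}$ | column scan |
| $p\le M\le n^{1/4}p$ | $n^{-1/2}$ | square scan |
| $M\le p$ | $\{p/(nM)\}^{1/2}$ | square scan in batches |

With about $p$ bits, the budget that sufficed in the heredity example, the rate deteriorates to its square root. Increasing the memory by any factor up to $n^{1/4}$ does not improve it.

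Our last result allows the procedure to read the same sample $q$ times in the same order. The list is then a function of the final state.

**Theorem 3.** *In model (G), let $\theta^{-2}\le n\le\ell^{-C}\theta^{-4}$. If a $q$-pass procedure with $M$ bits has $|\widehat{\mathcal S}|\le|\mathcal A|/10$ and $\operatorname{ave}_A{\rm pr}_A(A\in\widehat{\mathcal S})\ge1/2$, then*
$$
qM\ge\frac{\min(p^d,\ p\theta^{-2})}{\ell^C\,n\theta^2}.
$$

### 2.4 Connections to PIE and Sparse Parity

The response-based PIE depends on the data through $O(p^2)$ running sums. Alternatively, it can be computed from the $np$ stored covariate values and the responses. By (2.3), $\psi$ is within a logarithmic factor of $1/n$ only if $M$ is at least $\min(np,p^2)$ up to such a factor, provided $n$ is larger than every fixed power of $\ell$. Thus no one-pass method with optimal accuracy can improve substantially on the better of these two forms of storage. Theorem 3 gives the same conclusion for screening with few passes.

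Model (B) with binary response is the sparse parity problem with noise. When $M\ge(M\theta^2)^d$, Theorem 1 gives a product tradeoff of the kind found by Dagan and Shamir (2018). In the opposite case, and for $M\le p/\theta^2$, it gives
$$
n\,M^d\approx p^d/\theta^{2d+2}.
$$
In particular, the memory needed at the optimal sample size is $\min(p^d,p/\theta^2)$ up to logarithms.

## 3. DISCUSSION

Dropping heredity costs little in sample size when storage is free. When storage is limited, the cost is polynomial and is described by (2.1) and (2.3).

The results have three limitations. First, we have not optimized the powers of $\ell$, which matter if $\log p$ is a substantial power of $n$. Second, Theorem 3 extends the storage requirement to several passes but does not give the whole multi-pass tradeoff. Third, the upper bound in Theorem 2 uses centered normal covariates and knowledge of $s$ and $K$. The lower bounds automatically apply to every larger model class.

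## APPENDIX

### Appendix A: Some Useful Lemmas

In Lemmas 1–4 we work in the setting of Proposition 1 and fix the seed. Unmarked expectations are under $P_0$. Later states depend on the past only through $S_t$. Hence every integrable function $V$ of the first $t$ observations satisfies
$$
E(V\mid S_t,\ldots,S_n)=E(V\mid S_t). \tag{A.1}
$$
Write $Z_{i,A}=(dP_A/dP_0)(\mathbf x_i,Y_i)-1$. We call $c_{i,A}$ *predictable* if it is a function of the first $i-1$ observations.

The first lemma caps the likelihood ratio of the state. Truncating informative states is an idea used by Raz (2017). Here we evaluate the truncated mass by an optimal stopping argument in reversed time.

**Lemma 1.** *For each $A$ there are predictable $c_{i,A}\in[0,2]$ such that, with $U_t=E(\sum_{i\le t}c_{i,A}Z_{i,A}\mid S_t)$,*
$$
{\rm pr}_A(A\in\widehat{\mathcal S})\le2\,{\rm pr}_0(A\in\widehat{\mathcal S})+E\max_{t\le n}(U_t-1)_+.
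$$

*Proof of Lemma 1:* We drop the subscript $A$ from $Z$ and $c$. Let $h_t=0$ if $A$ is written to the list at time $t$, and let $h_t=2$ otherwise. This is a function of $S_t$. Define further functions of $S_t$ by
$$
L_0=1,\qquad\widetilde L_t=E\{L_{t-1}(1+Z_t)\mid S_t\},\qquad L_t=\min(\widetilde L_t,h_t).
$$
Put $c_t=L_{t-1}$ and $N_t=\sum_{i\le t}c_iZ_i$.

We claim that, for every $f\ge0$,
$$
E\{L_tf(S_t)\}\le E_A\{f(S_t)1(h_1\cdots h_t>0)\}.
$$
The left side is at most $E\{L_{t-1}(1+Z_t)f(S_t)1(h_t>0)\}$. This equals $E\{L_{t-1}\bar f(S_{t-1})\}$, where $\bar f(u)$ is the mean of $f(S_t)1(h_t>0)$ after one $P_A$-step from state $u$. The claim follows by induction. Taking $f=1$ gives ${\rm pr}_A(A\in\widehat{\mathcal S})\le1-EL_n$.

Let $\tau$ be the last $t\ge1$ with $\widetilde L_t>h_t$, and let $\tau=0$ if there is none. The events $\{\tau<t\}$ and $\{\tau=t\}$ are determined by $S_t,\ldots,S_n$. On the first event $L_t=\widetilde L_t$, so (A.1) gives
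$$
E\{(L_t-L_{t-1}-c_tZ_t)1(\tau<t)\}=0.
$$
Summing over $t$ yields $E(L_n-L_\tau)=E(N_n-N_\tau)$. Now $EN_n=0$, and $EN_\tau=EU_\tau$ by (A.1). Therefore
$$
1-EL_n=E(U_\tau+1-L_\tau).
$$
The integrand vanishes if $\tau=0$. Otherwise $L_\tau=h_\tau$, and the integrand is at most $(U_\tau-1)_++2\cdot1(A\in\widehat{\mathcal S})$. ∎

The next lemma uses the dyadic decomposition familiar from the Rademacher–Menshov inequality. Let $\mathcal D$ be the family of integer intervals $(k2^j,(k+1)2^j]\subseteq(0,n]$. It has at most $2n$ members, of total length at most $n\ell$. Put $\eta=1/(4\ell)$.

**Lemma 2.** *Let $\xi_i$ be a bounded function of the first $i$ observations. Put $U_t=E(\sum_{i\le t}\xi_i\mid S_t)$ and $m_I=E(\sum_{i\in I}\xi_i\mid S_{\max I})$. Then*
$$
E\max_{t\le n}(U_t-1/2)_+\le4\ell\sum_{I\in\mathcal D}E(|m_I|-\eta)_+^2 .
$$

*Proof of Lemma 2:* The interval $(0,t]$ is a disjoint union of at most $\ell$ members $I$ of $\mathcal D$. By (A.1), $U_t$ is the sum of $E(m_I\mid S_t)$ over these members. With $m_I^*=\max_{t\ge\max I}|E(m_I\mid S_t)|$, it follows that
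$$
\max_t(U_t-1/2)_+\le\sum_{I\in\mathcal D}(m_I^*-2\eta)_+\le\frac1{4\eta}\sum_{I\in\mathcal D}(m_I^*-\eta)_+^2 .
$$
By (A.1) again, $E(m_I\mid S_t)$ is a reverse martingale in $t\ge\max I$. Hence $(|E(m_I\mid S_t)|-\eta)_+$ is a nonnegative reverse submartingale. Doob's inequality gives $E(m_I^*-\eta)_+^2\le4E(|m_I|-\eta)_+^2$. ∎

The third lemma is the source of the expression $M+(Ma^2)^d$.

**Lemma 3.** *Let $c_{i,A}\in[0,2]$ be predictable, and let $I\subseteq(0,n]$ be an interval of length $L$. Let $S$ be any function of the sample with at most $2^M$ values, and put $m_A=E\{\sum_{i\in I}c_{i,A}w(Y_i)X_{i,A}\mid S\}$. Then*
$$
\sum_AE(|m_A|-\eta)_+^2\le\ell^CLa^2\{M+(Ma^2)^d\}+(np)^{-2}, \tag{A.2}
$$
$$
\sum_AEm_A^2\le\ell^C(L+p^{d-1})Ma^2+2(np)^{-2}. \tag{A.3}
$$

*Proof of Lemma 3:* Put $\zeta_{i,A}=c_{i,A}w(Y_i)X_{i,A}/(2a)$ and $\sigma_{ij}={\rm sign}(X_{ij})$. Condition on the past, on $Y_i$ and on all $|X_{ij}|$. The $\sigma_{ij}$ are then independent uniform signs, and $\zeta_{i,A}$ is $\prod_{j\in A}\sigma_{ij}$ times a number in $[-1,1]$.

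A *signed family* is a subfamily $\mathcal F\subseteq\mathcal A$ together with signs $e_A$. We write $g_i(\mathcal F)=\sum_{A\in\mathcal F}e_A\zeta_{i,A}$. Let $\epsilon=(2np)^{-d-4}$.

*Step 1: a uniform bound on sums of squares.* A nonzero polynomial $f$ of degree at most $d$ in independent signs satisfies
$$
{\rm pr}(|f|\ge z\|f\|_2)\le\exp\{-dz^{2/d}/(2e)\},\qquad z\ge(2e)^{d/2}
$$
(O'Donnell, 2014, Theorem 9.23). Take $z=(C_0\ell)^{d/2}$ and denote the right side by $\pi$.

Let $\mathcal G$ be the following event: for every $k\ge1$ and every signed family $\mathcal F$ of size $k$, fewer than $k$ indices $i\le n$ have $|g_i(\mathcal F)|\ge z\sqrt k$. By successive conditioning, $k$ specified indices all satisfy this inequality with probability at most $\pi^k$. For large $C_0$, therefore,
$$
{\rm pr}(\mathcal G^c)\le\sum_{k\ge1}(2p^dn\pi)^k\le\epsilon^2 .
$$

We now subsample, as in Maurey's empirical method. Fix a sample in $\mathcal G$, a signed family $\mathcal F$ of size $D$, and $1\le k\le D$. Draw $k$ members of $\mathcal F$ without replacement to form $\mathcal F'$. By Hoeffding's (1963) inequality,
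$$
|g_i(\mathcal F')-(k/D)g_i(\mathcal F)|<z\sqrt k\quad\text{for all }i\le n,
$$
except with probability at most $2n\exp(-z^2/2)<1$. Applying the definition of $\mathcal G$ to such an $\mathcal F'$, we see that fewer than $k$ indices have $|g_i(\mathcal F)|\ge2zD/\sqrt k$.

The $k$th largest of the $|g_i(\mathcal F)|$ is thus at most $2zD/\sqrt{\min(k,D)}$, for every $k$. Summing the squares shows that, on $\mathcal G$,
$$
\sum_{i\in I}g_i(\mathcal F)^2\le VL|\mathcal F|\quad\text{whenever }|\mathcal F|\le L,\qquad V=4z^2(2+\log n). \tag{A.4}
$$

*Step 2: families with sub-Gaussian sums.* Call $\mathcal F$ *rooted* if there is a set $W$ of covariates such that each member of $\mathcal F$ contains exactly one element of $W$, and each $v\in W$ lies in at most $L$ members. Let $\mathcal F_v$ consist of the members containing $v$, and put $T=\sum_{i\in I}g_i(\mathcal F)$.

Condition also on the signs $\sigma_{ij}$ with $j\notin W$. Each $g_i(\mathcal F_v)$ is then a fixed multiple of $\sigma_{iv}$. Since $\cosh u\le\exp(u^2/2)$, successive conditioning gives
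$$
E\exp\Big\{\lambda T-\frac{\lambda^2}2\sum_{i\in I}\sum_{v\in W}g_i(\mathcal F_v)^2\Big\}\le1 .
$$
Applying (A.4) to each $\mathcal F_v$, we obtain
$$
E(e^{\lambda T}1_{\mathcal G})\le\exp(\lambda^2VL|\mathcal F|/2). \tag{A.5}
$$

Call a value $u$ of $S$ *good* if ${\rm pr}(S=u)\ge2^{-M}\epsilon$ and ${\rm pr}(\mathcal G^c\mid S=u)\le\epsilon$. The other values have total probability at most $2\epsilon$. Let $H=\log(2^{M+1}/\epsilon)\le C\ell M$. For good $u$, Jensen's inequality and (A.5), optimized over $\lambda$, give $E(T\mid S=u,\mathcal G)\le(2VHL|\mathcal F|)^{1/2}$. As $|T|\le n|\mathcal F|$,
$$
E(T\mid S=u)\le(2VHL|\mathcal F|)^{1/2}+\epsilon n|\mathcal F|. \tag{A.6}
$$

*Step 3: counting.* Fix a good $u$ and a level $y\ge4n\epsilon$. Let $\mathcal H=\{A:|m_A(u)|>y\}$, signed by $e_A={\rm sign}\,m_A(u)$. For a rooted $\mathcal F\subseteq\mathcal H$, the left side of (A.6) is at least $|\mathcal F|y/(2a)$. Hence
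$$
|\mathcal F|\le LQ,\qquad Q=32VHa^2/y^2. \tag{A.7}
$$

Let $\deg v$ be the number of members of $\mathcal H$ containing $v$. For each $v$, mark $\min(\deg v,L)$ of them. Put each covariate in $W$ independently with probability $1/2$, and keep a set $A$ marked for $v$ if $A\cap W=\{v\}$. The kept sets form a rooted family of expected size $2^{-d}\sum_v\min(\deg v,L)$. By (A.7),
$$
\sum_v\min(\deg v,L)\le2^dLQ .
$$
So at most $2^dQ$ covariates have degree above $L$, and at most $2^dLQ$ members of $\mathcal H$ contain any other covariate. We also have $\deg v\le(1+p^{d-1}/L)\min(\deg v,L)$. These two observations give, respectively,
$$
|\mathcal H|\le2^dLQ+(2^dQ)^d,\qquad|\mathcal H|\le2^d(L+p^{d-1})Q. \tag{A.8}
$$

*Step 4: summation.* Since $|m_A|\le2n$, values of $S$ that are not good contribute at most $8\epsilon n^2p^d\le(np)^{-2}$ to either sum in the lemma. For good values, split the range of $|m_A|$ into $O(\ell)$ dyadic levels.

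Starting at $y=4n\epsilon$, the second bound in (A.8) proves (A.3). Entries below this level contribute at most $(np)^{-2}$.

Starting at $y=\eta$, the first bound shows that the left side of (A.2) is at most
$$
\ell^C\{LMa^2+(Ma^2)^d\}+(np)^{-2}.
$$
This proves (A.2) if $La^2\ge\eta^2/\{8\log(1/\epsilon)\}$, because then $1\le\ell^CLa^2$.

In the remaining case, let $N_A=2a\sum_{i\in I}\zeta_{i,A}$. The inequalities of Jensen and Azuma give
$$
E(|m_A|-\eta)_+^2\le E(|N_A|-\eta)_+^2\le8n^2\exp\{-\eta^2/(8La^2)\}\le8n^2\epsilon .
$$
Summing over $A$ again proves (A.2). ∎

The remainder $r_A$ needs only the usual bound for quantizing a sub-Gaussian vector; compare Han, Özgür and Weissman (2018).

**Lemma 4.** *In the setting of Lemma 3, let $m'_A=E(\sum_{i\in I}c_{i,A}r_{i,A}\mid S)$. Then $\operatorname{ave}_AE(m'_A)^2\le CLb^2\min(1,M/p)$.*

*Proof of Lemma 4:* Orthogonality of martingale differences gives $E(m'_A)^2\le4Lb^2$.

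Now take $\lfloor p/d\rfloor$ disjoint sets $A$, and let $\mathbf N$ be the vector of their sums $\sum_{i\in I}c_{i,A}r_{i,A}$. Given the past and $Y_i$, the coordinates of each increment are independent, centered and bounded by $2b$. Hence $E\exp(\mathbf v^{\rm T}\mathbf N)\le\exp(2Lb^2\|\mathbf v\|^2)$ for all $\mathbf v$. Jensen's inequality, optimized over $\mathbf v$, gives
$$
\|E(\mathbf N\mid S=u)\|^2\le8Lb^2\log\{1/{\rm pr}(S=u)\}.
$$
The mean of the right side is at most $8Lb^2M$. Average over a uniformly random choice of the disjoint sets. ∎

The last lemma implements the scans. Call a variable *regular* if it is bounded by a constant, or if it is a polynomial of bounded degree and bounded second moment in independent normal and sign variables.

**Lemma 5.** *Let $M\ge\ell^C$ and $(2np)^{-2}\le\delta\le1$. Each of the following tasks can be done with $M/2$ bits and failure probability at most $(2np)^{-2}$, the estimates being produced batch by batch.*

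*(i) Estimate the means of $N\le Cp^d$ regular functions of an observation to within $\delta$, from $\ell^C\delta^{-2}\max(1,N/M)$ observations.*

*(ii) If $R$, all $X_j$ and all $RX_A$ are regular, estimate every $E(RX_A)$ to within $\delta$, from $\ell^Cn_{\rm B}(\delta)$ observations. For $d=2$, the means $E(RX_j^2)$ may be included.*

*Proof of Lemma 5:* By hypercontractivity, for any fixed $C'$ a regular variable exceeds $\ell^C$ in absolute value with probability at most $(2np)^{-C'}$. We may therefore clip at that level and round to $O(\ell)$ bits, changing each mean by at most $\delta/2$. By Hoeffding's inequality, $N_0=\lceil\ell^C\delta^{-2}\rceil$ observations suffice for each mean, with a failure probability that allows a union bound.

For (i), keep $\lfloor M/(C\ell)\rfloor$ running sums at a time.

For (ii), put $k=\min\{p,\lfloor M/(C\ell N_0)\rfloor\}$. If $k\ge1$, divide the covariates into $\lceil p/k\rceil$ groups of size at most $k$. For each $d$-tuple of groups, store $N_0$ observations of $R$ and of those covariates. This uses $N_0\lceil p/k\rceil^d$ observations. The better of this scan and (i) gives the claim. If $k=0$, then $M\delta^2\le\ell^C$, and (i) alone gives it. ∎

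### Appendix B: Proof of Proposition 1

Fix the seed and apply Lemma 1 to each $A$. Split $U_t=U_t^{(1)}+U_t^{(2)}$ according to $Z_{i,A}=w(Y_i)X_{i,A}+r_{i,A}$. Then
$$
(U_t-1)_+\le(U_t^{(1)}-1/2)_++(U_t^{(2)}-1/2)_+ .
$$
Apply Lemma 2 to both terms and average over $A$.

For the first term and each $I\in\mathcal D$, use the better of two bounds: (A.2) with $S=S_{\max I}$, and the trivial bound $Em_A^2\le4|I|a^2$. For the second term use Lemma 4. Since $|\mathcal A|\ge(p/d)^d$ and $\sum_I|I|\le n\ell$, we obtain the two main terms of the proposition. The additive errors total at most $8n\ell(np)^{-2}\le C/p$. Averaging over the seed finishes the proof. ∎

### Appendix C: Proof of Theorem 1

(i) Put $z=2\sqrt\ell$. Condition each observation on $\|\mathbf x\|_\infty\le z$ and $|Y|\le2z$. On the first event $|\theta X_A|\le1$. The law of the sample therefore changes by at most $2n(p+1)e^{-z^2/2}\le1/p$ in total variation.

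By symmetry, the law $\nu$ of $Y$ after conditioning does not depend on $A$. Let $P_0$ be the product of $\nu$ and the laws of $p$ independent covariates. These are uniform signs in model (B), and standard normals truncated to $[-z,z]$ in model (G).

In model (B), $dP_A/dP_0$ equals $1+\tanh(\theta Y)X_A$ for normal noise and $1+\theta YX_A$ for binary response. Proposition 1 applies with $a=\min(1,2z\theta)$ and $b=0$.

In model (G),
$$
\frac{dP_A}{dP_0}=\frac{\exp(\theta YX_A-\theta^2X_A^2/2)}{E_0\{\exp(\theta YX_A-\theta^2X_A^2/2)\mid Y\}}.
$$
Put $a=2\theta z^{d+1}$, which is at most one by assumption. Uniformly, the numerator is $1+\theta YX_A+O(a^2)$. The denominator is $1+O(a^2)$ and is at least $e^{-2}$. Hence the ratio equals $1+\theta YX_A+r_A$ with $|r_A|\le Ca^2$. Its conditional mean given $Y$ is one, so $E_0(r_A\mid Y)=0$. After dividing the covariates by $z$, Proposition 1 applies with $w(y)=\theta z^dy$ and $b=Ca^2$.

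In both models, the average probability of listing $A$ is at most $1/5+\ell^Cn/n_*+C/p$. This is at most $1/3$ under the stated condition.

(ii) In both models $E(YX_B)=\theta1(B=A)$ for $B\in\mathcal A$. Apply Lemma 5(ii) with $\delta=\theta/4$, and list the sets whose estimates exceed $\theta/2$.

In model (G) we may instead apply Lemma 5(i), with $\delta=\theta^2/2$, to the means $E\{Y^2(X_j^2-1)\}=2\theta^21(j\in A)$. We keep the $d$ indices whose estimates exceed $\theta^2$. Both values of $\delta$ are admissible, because $n\ge n_*\ge\theta^{-2}$. ∎

### Appendix D: Proof of Theorem 2

Here $d=2$. If the sum $M+(M\theta^2)^2$ in (2.1) is replaced by a maximum, the equation $n_{\rm G}(\theta)=n$ has the solution $\theta^2=\psi$. Also, $\theta^2n_{\rm G}(\theta)$ is nonincreasing. Hence
$$
n_{\rm G}(\theta)\ge\frac{n\psi}{2\theta^2}\ \text{ if }\theta^2\le\psi,\qquad n_{\rm G}(\theta)\le\frac{n\psi}{\theta^2}\ \text{ if }\theta^2\ge\psi. \tag{D.1}
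$$

*Lower bound.* Take $\theta^2=\ell^{-C}\min(\psi,1/s)$. For large $C$, Theorem 1(i) applies to model (G) by (D.1). Let $\widehat\Omega$ be a one-pass estimator, which we may assume symmetric.

We build a screening procedure from it. Use the seed to draw distinct random pairs $A_2,\ldots,A_s$. Feed the estimator the observations $(\mathbf x,\ Y+\theta\sum_{j\ge2}X_{A_j})$, and list the $s$ pairs with the largest $|\widehat\Omega_{kl}|$. For uniformly random $A$, the list contains $A$ with probability at most $1/3$.

With probability at least $9/10$, $A$ differs from all the $A_j$. Condition on this event. The transformed data satisfy (A1)–(A3), with $\Omega_{kl}=\theta/2$ on $s$ pairs. Given these pairs and the transformed data, $A$ is uniform among them. The expected fraction of true pairs listed is thus at most $(1/3)/(9/10)<1/2$.

Match each missed true pair with a distinct listed null pair. The null pair has an estimate at least as large in absolute value, so each match contributes at least $\theta^2/4$ to the squared error. The risk is therefore at least $s\theta^2/8$.

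*Upper bound.* Put $D_t=\Omega-B_t$ and $\rho_t=K^{3/2}(1-\gamma)^t$. Since $2\,{\rm tr}\{(\Omega\Sigma)^2\}\le{\rm var}(Y)\le K$, we have $\|D_0\|_F\le\rho_0$. Suppose that $\|D_t\|_F\le\rho_t$, and condition on the earlier rounds. Then $\widetilde R$ is regular and has mean zero, and
$$
\|G\|_F^2\le4K^4\rho_t^2\le Cs\theta_t^2. \tag{D.2}
$$

There are two ways to carry out step 1.

First, Lemma 5(ii) estimates every entry of $G$ to within $\theta_t/4$. Retain the estimates exceeding $\theta_t/2$ in absolute value, and set the others to zero. The entrywise error is at most $\theta_t$, and by (D.2) only $O(s)$ entries are retained.

Second, we may screen the covariates beforehand. Let $\mathbf v$ be the $k$th column of $\Sigma$. Stein's identity gives $E(\widetilde RX_k)=\mathbf v^{\rm T}\beta$ and
$$
{\rm cov}(\widetilde R^2,X_k^2)=E\,\partial_{\mathbf v}^2(\widetilde R^2)=2(\mathbf v^{\rm T}\beta)^2+8\mathbf v^{\rm T}D_t\Sigma D_t\mathbf v .
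$$
Consequently,
$$
\kappa_k:={\rm cov}(\widetilde R^2,X_k^2)-2\{E(\widetilde RX_k)\}^2=2(G\Sigma^{-1}G)_{kk}.
$$
This lies between $(2/K)\sum_lG_{kl}^2$ and $2K\sum_lG_{kl}^2$. Each $\kappa_k$ is a polynomial in four bounded means of regular variables. By Lemma 5(i), all of them can be estimated to within $\theta_t^2/(2K)$ from $\ell^C\theta_t^{-4}\max(1,p/M)$ observations.

Keep $k$ if its estimate exceeds $\theta_t^2/K$. Both indices of every entry with $|G_{kl}|>\theta_t$ are kept. By (D.2), $O(s)$ indices are kept in all. Now tally the $O(s^2)$ remaining entries and threshold as before. As $M\ge s$ and $s\theta_t^2\le1$, this takes at most $\ell^C\theta_t^{-4}$ further observations.

The cheaper of the two ways needs $\ell^Cn_{\rm G}(\theta_t)$ observations.

For step 2, put $W=D_t-K^{-2}\Sigma D_t\Sigma$, so that $\|W\|_F\le(1-2\gamma)\rho_t$. The matrix being thresholded differs from $\Omega-W$ by at most $\theta_t/(2K^2)$ in each entry. Hence $|(D_{t+1})_{kl}|\le|W_{kl}|$ off the support of $\Omega$, and $|(D_{t+1})_{kl}|\le|W_{kl}|+\theta_t/K^2$ on it. It follows that
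$$
\|D_{t+1}\|_F\le(1-2\gamma)\rho_t+\sqrt{2s}\,\theta_t/K^2=\rho_{t+1}.
$$

Since $\psi\ge1/n$, there are $O(\ell)$ rounds. By (D.1), they use at most $\ell^{C-C_1}n\le n$ observations when $C_1$ is large. The rounded matrices $\widehat G_t$ determine all iterates and occupy $O(s\ell^2)$ bits. The stored residual $R'$ needs $O(\ell)$ more.

At termination, $\rho_t^2\le C\min(1,s\ell^{C_1}\psi)$. If a list exceeds its allotted size, the algorithm stops and returns zero. Some scan fails with probability at most $C\ell(2np)^{-2}\le C/n$. The final projection keeps the loss bounded, so failures add at most $C/n$ to the risk. ∎

### Appendix E: Proof of Theorem 3

We use an inequality of Braverman et al. (2016), which builds on Jayram (2009). Suppose that $J$ players with independent inputs run a communication protocol. For $\mathbf z\in\{0,1\}^J$, let $\Pi_{\mathbf z}$ be the law of the transcript when the input of player $j$ has law $\mu_{z_j}$. Then the squared Hellinger distance $h^2$ satisfies
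$$
h^2(\Pi_{\mathbf0},\Pi_{\mathbf1})\le C\sum_{j=1}^Jh^2(\Pi_{\mathbf0},\Pi_{\mathbf e_j}), \tag{E.1}
$$
where $C$ is an absolute constant.

Fix a seed with average success probability at least $1/2$, and truncate as in Appendix C. The hypothesis on $n$ forces $\theta^2\le\ell^{-C}$, so we may assume $a\le1/\ell$ and $b\le a$. Split the sample into $J\le2n/L$ consecutive blocks of length $L=\lfloor(a\ell)^{-2}\rfloor$, padding the last block with ignored observations. Give one block to each player. The transcript consists of the states at all block boundaries in all passes. Take $\mu_0=P_0^L$ and $\mu_1=P_A^L$.

The event $\{A\in\widehat{\mathcal S}\}$ shows that the total variation distance between $\Pi_{\mathbf0}$ and $\Pi_{\mathbf1}$ averages at least $1/2-1/p-1/10$ over $A$. So the average of the left side of (E.1) is bounded below by a positive constant.

Fix a block $j$, and let $\Lambda_i$ be the likelihood ratio of its first $i$ observations. The event that the transcript takes a given value is a product of events for the separate blocks. The factor for block $j$ is determined by the states entering and leaving that block. Denote these states, at most $2qM$ bits in all, by $S$. Bounding the squared Hellinger distance by the chi-squared divergence gives
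$$
h^2(\Pi_{\mathbf0},\Pi_{\mathbf e_j})\le E\big[\{E(\Lambda_L-1\mid S)\}^2\big].
$$
With $c_{i,A}=\min(\Lambda_{i-1},2)$, we have
$$
\Lambda_L-1=\sum_ic_{i,A}w(Y_i)X_{i,A}+\sum_ic_{i,A}r_{i,A}+\sum_i(\Lambda_{i-1}-2)_+Z_{i,A}.
$$

Apply (A.3) to the first sum, with $2qM$ in place of $M$. The second sum has second moment at most $4Lb^2$. For the third, $|Z_{i,A}|\le2a$ and Hoeffding's lemma give $E\Lambda_i^\ell\le\exp(2\ell^2La^2)\le e^2$. Thus $E(\Lambda_i-2)_+^2\le4e^22^{-\ell}$, and the third sum has second moment at most $CL/(np)$.

Summing over blocks and averaging over $A$, we obtain
$$
C^{-1}\le\ell^C\,\frac{qM\,n\theta^2(1+p^{d-1}\theta^2)}{p^d}+\ell^Cn\theta^4+\frac Cp .
$$
Under the hypotheses, the last two terms total at most half the left side. Rearranging proves the theorem. ∎
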